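\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\blacksquare$\par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}
\begin{frontmatter}

\title{Sharp Order of the Critical Parameter Drift Rate in Adaptive
Regulation of ARX Plants with Known Input Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Forgetting is built into recursive least squares (RLS) so that an adaptive
system can follow changes of the plant. Closed-loop guarantees, however,
usually require the changes to be sufficiently slow, and do not say how slow
they must be. This paper determines the critical drift rate, up to absolute
constants, for the single-input single-output ARX plant with $n$ unknown
autoregressive coefficients and a known input gain. If the coefficient vector
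moves by at most $2^{-15}/n$ per step in the Euclidean norm, an RLS controller
with a covariance-shaped probing signal regulates the output, however large the
coefficients are. The output decays exponentially without noise, and under
noise with a known bound its asymptotic root mean square is at most an absolute
multiple of that bound. Conversely, there is a bounded random drift of at most
$2^{13}n^{-3/2}$ per coefficient and per step under which, from any nonzero
initial condition, the output of the plant is almost surely unbounded for every
causal controller. Hence the critical rate in the $\ell_p$ norm is of order
$n^{1/p-3/2}$ for all $2\le p\le\infty$, with no logarithmic gap.
\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}
Recursive least squares (RLS) must discard old data if it is to follow a
changing plant. Exponential forgetting does this uniformly and winds up when
persistent excitation (PE) is absent. Directional forgetting avoids the windup
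by discarding information only where new information arrives
(\cite{Cao,Lai}). The two were combined in (\cite{TI}) in order to work under
finite excitation. The analysis there concerns constant parameters, and changes
of an ARX plant are examined by simulation. This leaves a basic question: how
fast can an ARX plant change before every forgetting rule, and indeed every
feedback law, fails?

The available answers are mostly sufficient conditions. Adaptive controllers
with projection onto a known compact set tolerate sufficiently slow variation
(\cite{Kreisselmeier,Middleton,Miller}). For the plant considered below, the
usual argument gives a rate of order $1/(nD)$, where $n$ is the order and $D$
is the radius of the parameter set (Remark~\ref{rem:gradient}). Convex body
chasing gives stability for general state-space plants, with constants that
depend on the model set and on the number of parameters (\cite{Yu}). Limits of
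open-loop identification of slowly varying systems were obtained in
(\cite{Zames}). Limits that hold for all feedback laws are known for nonlinear
uncertainty (\cite{XieGuo,Guo,Liu}) and for a constant scalar parameter
(\cite{Ho}). It was stressed in (\cite{Feuer}) that meaningful limits for
linear adaptive control have to account for parameter variation. We know of no
earlier matching bounds on the tolerable drift of an ARX plant as a function of
its order.

In this paper, we obtain such bounds for plants whose autoregressive
coefficients drift and whose input gain is known. With the drift per step
measured in the $\ell_p$ norm, $2\le p\le\infty$, the critical rate satisfies
\begin{align}\label{eq:main}
2^{-15}\,n^{1/p-3/2}\le\rho_p^*(n)\le 2^{13}\,n^{1/p-3/2}.
\end{align}
Thus the Euclidean rate is of order $1/n$, and the rate per coefficient is of
order $n^{-3/2}$. The size of the uncertainty does not affect these orders: the
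left inequality needs no bound on the parameters, whereas the right one already
holds inside a ball of fixed radius.

Both inequalities rest on the shift structure of the ARX regressor. For the
left one, we use two covariance layers. The first belongs to an RLS estimator
of order $n$. The second has order $2n-1$, and its trace controls the largest
prediction variance of the first. A probing signal obtained from it by spectral
factorization keeps this trace small. For the right inequality, we prove a
lower bound on Hankel determinants. It shows that unpredictable past outputs
force new regressors to point in new directions, where the parameters are not
yet known. The constants are not optimized, and no simulations are reported.

\section{Problem Formulation and Preliminaries}
The plant is
\begin{align}\label{eq:plant}
y(k)=\phi^T(k)\theta(k)+u(k)+w(k),\quad k\ge0,
\end{align}
where $\phi(k)=[y(k-1),\ldots,y(k-n)]^T$, the vector
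$\theta(k)\in\mathbb{R}^n$ is unknown, and $|w(k)|\le\bar w$ with
$\bar w\ge0$ known. The unit delay is absorbed in the index of the input, so
$u(k)$ is chosen before $y(k)$ is observed. The parameters obey
\begin{align}\label{eq:drift}
\|\theta(k+1)-\theta(k)\|_p\le\rho,\quad k\ge0.
\end{align}
A norm without a subscript is Euclidean, and $\|x\|_Q^2=x^TQx$.

\begin{defn}
A controller is a sequence of Borel maps that give $u(k)$ as a function of
$\phi(0),y(0),\ldots,y(k-1)$. A randomized controller may also use a random
seed that is independent of the parameters.
\end{defn}

\begin{defn}
The critical drift rate $\rho_p^*(n)$ is the supremum of all $\rho$ for which
one controller keeps $y$ bounded when $w=0$, for every $\phi(0)$, every
$\theta(0)$ and every path satisfying (\ref{eq:drift}).
\end{defn}

\noindent\textbf{\underline{Problem Formulation}} Determine $\rho_p^*(n)$ up to
absolute constants, and construct a controller that attains this order.

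We use the following known facts.
\begin{itemize}
\item[(F1)] Fix vectors $\psi(k)$. Let $\Theta(k)=\sum_{t=0}^kd(t)$ and
$Y(k)=\psi^T(k)\Theta(k)+v(k)$, where all $d(t)$ and $v(k)$ are independent
centered Gaussian variables with covariances $Q(t)>0$ and $R(k)>0$. The least
error covariance of a linear estimate of $\Theta(k)$ from
$Y(0),\ldots,Y(k-1)$ is given by $P(0)=Q(0)$ and
\begin{align}
P(k+1)={}&P(k)-\frac{P(k)\psi(k)\psi^T(k)P(k)}{R(k)+\sigma(k)}\notag\\
&+Q(k+1),\label{eq:riccati}
\end{align}
where $\sigma(k)=\psi^T(k)P(k)\psi(k)$ (\cite{KSH}). Writing out the error
variance of a linear prediction of $\psi^T(k)\Theta(k)$ gives
\begin{align}
\sigma(k)=\min_{c:\,c_k=1}\Big\{&\sum_{t=0}^k
\Big\|\sum_{j=t}^kc_j\psi(j)\Big\|_{Q(t)}^2\notag\\
&+\sum_{j<k}c_j^2R(j)\Big\}.\label{eq:var}
\end{align}
\item[(F2)] (Fej\'er--Riesz) A positive even trigonometric polynomial of degree
at most $d$ equals $|h(\zeta)|^2$ on $|\zeta|=1$ for a unique real polynomial
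$h$ of degree at most $d$ with $h(0)>0$ and no zeros in $|\zeta|\le1$.
\item[(F3)] (Brunn) A nonconstant affine function of a uniform point of a
convex body has a log-concave density. Among parallel sections of a centrally
symmetric convex body, the central one is largest. A central section of
$[-\frac12,\frac12]^n$ of codimension $m$ has volume at most $2^{m/2}$
(\cite{Ball}).
\item[(F4)] If a real random variable $X$ has a log-concave density $\pi$, then
$\Pr\{\pi(X)<\eu^{-s}\sup\pi\}\le\eu^{-s}$ for $s\ge0$ (\cite{LV}).
\end{itemize}

\section{Proposed method}
In this section, a bound $D\ge1$ on $\|\theta(0)\|$ is taken as known.
Corollary~\ref{cor:restart} removes this requirement.

\subsection{Envelope and forgetting weights}
Put $N=2n$ and $M=2n-1$, and divide time into the blocks
$I_b=\{bN,\ldots,bN+N-1\}$, $b\ge0$. Define growth factors and amplitudes by
\begin{align}
\alpha_0&=2^{12}\sqrt n\,D,\notag\\
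\alpha_{b+1}&=\max\{2^{-1/N}\alpha_b,\ 32^{-1/N}\},\label{eq:alpha}\\
a_0&=2^{17}\sqrt n\,\big(\bar w+(D+1)\|\phi(0)\|\big),\notag\\
a_{b+1}&=\max\{16\,\alpha_b^Na_b,\ 2^{17}\sqrt n\,\bar w\}.\label{eq:amp}
\end{align}
If $a_0=0$, then $u=0$ gives $y=0$, so we assume $a_0>0$. For $k\in I_b$ and
$m\in\{n,M\}$, set
\begin{align}
A(k)&=a_b\alpha_b^{k-bN},\qquad R(k)=2^{-b}NA^2(k),\notag\\
Q_m(k)&=2^{-b}\,\mathrm{diag}(\alpha_b^2,\alpha_b^4,\ldots,\alpha_b^{2m}).
\label{eq:weights}
\end{align}
The output will stay within twice the envelope $A(k)$. At first the envelope
grows fast enough to dominate the initial parameter error. Its growth is then
reduced gradually, until it halves in each block down to the noise level. The
matrix $Q_m$ provides additive forgetting. The common factor $2^{-b}$ amounts
to exponential forgetting by one half per block.

\subsection{Two covariance layers and the probing signal}
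Let $z(k)=y(k)$ for $k\ge0$ and $z(k)=0$ for $k<0$, and put
\[
\psi_m(k)=[z(k-1),\ldots,z(k-m)]^T.
\]
For $m\in\{n,M\}$, let $P_m(k)$ and $\sigma_m(k)$ be generated by
(\ref{eq:riccati}) from $\psi_m$, $Q_m$ and $R$. With
$\Lambda_b=\mathrm{diag}(\alpha_b,\ldots,\alpha_b^M)$, define
\begin{align}
\Sigma_b&=2^b\Lambda_b^{-1}P_M(bN)\Lambda_b^{-1},\qquad
\tau_b=\mathrm{tr}\,\Sigma_b,\notag\\
S_b(\zeta)&=\sum_{i,j=1}^M(\Sigma_b)_{ij}\zeta^{i-j}.
\end{align}
On the unit circle, $S_b$ is nonnegative with mean $\tau_b>0$. By (F2), there
is a polynomial $h_b(\zeta)=\sum_{j=0}^{N-1}h_{b,j}\zeta^j$ without zeros in
the closed unit disc such that
\begin{align}\label{eq:factor}
|h_b|^2=1+S_b/\tau_b\ \text{ on }|\zeta|=1,\qquad\sum_jh_{b,j}^2=2.
\end{align}
The controller is given in Algorithm~\ref{alg:main}.

\begin{algorithm}
\caption{RLS regulation with covariance-shaped probing}\label{alg:main}
\textbf{Step 1}: Set $\hat\theta(0)=0$ and $P_m(0)=Q_m(0)$ for $m=n,M$.

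\textbf{Step 2}: At time $bN$, compute $h_b$ from (\ref{eq:factor}).

\textbf{Step 3}: For each $k\in I_b$, apply
\[
u(k)=r(k)-\psi_n^T(k)\hat\theta(k),\quad r(k)=A(k)h_{b,k-bN}.
\]
Observe the prediction error $e(k)=y(k)-r(k)$ and set
\[
\hat\theta(k+1)=\hat\theta(k)+\frac{P_n(k)\psi_n(k)e(k)}{R(k)+\sigma_n(k)}.
\]
Update $P_n$ and $P_M$ by (\ref{eq:riccati}).

\textbf{Step 4}: Increase $b$ by one and return to \textbf{Step 2}.
\end{algorithm}

\begin{rem}
The estimator is a Kalman filter for a random walk. Worst-case prediction
bounds for filters of this type appear in (\cite{Moroshko}). Excitation that
fades together with the state is also a classical idea (\cite{KS}). The new
elements are the covariance $P_M$ of doubled order and its use in
(\ref{eq:factor}). No parameter estimate is attached to $P_M$.
\end{rem}

\section{Stability analysis and discussion}
Lemmas~\ref{lem:energy}--\ref{lem:trace} concern Algorithm~\ref{alg:main} under
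the assumptions
\begin{align}\label{eq:assume}
\|\theta(0)\|\le D,\qquad\|\theta(k+1)-\theta(k)\|\le2^{-15}/n.
\end{align}
We will prove by induction that every block satisfies
\[
(\mathrm T_b)\ \ \tau_b\le400N^2,\qquad
(\mathrm E_b)\ \ \sum_{k\in I_b}\frac{e^2(k)}{A^2(k)}\le\frac1{64}.
\]
When a block $b$ is fixed, we write
\[
\bar A(k)=a_b\alpha_b^{k-bN},\qquad\bar z(k)=z(k)/\bar A(k),
\qquad k\in\mathbb Z.
\]
The sequence $\alpha_b$ is nonincreasing. Hence $A(k+1)\ge\alpha_bA(k)$ up to
the end of $I_b$, with an additional factor $16$ at each block boundary.
Therefore
\begin{align}\label{eq:env}
A(k)\le16^{-j}\bar A(k),\quad k\in I_{b-j},\ 0\le j\le b.
\end{align}
Since $y=r+e$, condition $(\mathrm E_{b'})$ and (\ref{eq:factor}) bound the
norm of $y/A$ on $I_{b'}$ by $\sqrt2+1/8<1.6$. If $(\mathrm E_{b'})$ holds for
all $b'\le b-j$, summing a geometric series gives
\begin{align}\label{eq:past}
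\sum_{t<(b-j+1)N}\bar z^2(t)\le4\cdot256^{-j}.
\end{align}
For $j=0$, the implication remains valid when the sums in $(\mathrm E_b)$ and
(\ref{eq:past}) are both stopped at a time inside $I_b$.

We begin with the usual dissipation inequality of the Kalman filter.

\begin{lem}\label{lem:energy}
For every $b\ge0$,
\[
\sum_{k<(b+1)N}\frac{e^2(k)}{R(k)+\sigma_n(k)}\le\frac{3\cdot2^{b-22}}N.
\]
\end{lem}
\begin{proof}
Write $y(k)-u(k)=\psi_n^T(k)\theta(k)+\tilde w(k)$. Then $\tilde w(k)=w(k)$ for
$k\ge n$, and $|\tilde w(k)|\le\bar w+(D+1)\|\phi(0)\|$ for $k<n$. Since
$A(k)\ge a_{b'}/32$ on $I_{b'}$, we have
$\tilde w^2(k)/A^2(k)\le2^{-23}/N$ for all $k$.

Let $V(k)=\|\theta(k)-\hat\theta(k)\|^2_{P_n^{-1}(k)}$ and
$P^+=P_n(k+1)-Q_n(k+1)$. Completing the square gives
\begin{align*}
&\|\theta(k)-\hat\theta(k+1)\|^2_{(P^+)^{-1}}\\
&\qquad=V(k)+\frac{\tilde w^2(k)}{R(k)}-\frac{e^2(k)}{R(k)+\sigma_n(k)}.
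\end{align*}
We combine this with
$\|x+d\|^2_{(P+Q)^{-1}}\le\|x\|^2_{P^{-1}}+\|d\|^2_{Q^{-1}}$ and telescope.
The sum in the lemma is then at most
\[
V(0)+\sum_{k\ge1}\|\theta(k)-\theta(k-1)\|^2_{Q_n^{-1}(k)}
+\sum_{k\ge0}\frac{\tilde w^2(k)}{R(k)},
\]
where both sums are over $k<(b+1)N$. The first term is at most
$D^2/\alpha_0^2\le2^{-22}/N$. On $I_{b'}$ we have
$Q_n^{-1}\le32\cdot2^{b'}I$, so the second is at most
$2^{b+1}\cdot32N(2^{-14}/N)^2=2^{b-22}/N$. The third is at most
$2^{b+1}2^{-23}/N$.
\end{proof}

A trace of order $N^2$ would by itself allow a normalized prediction variance
of order $N^2$. The next lemma gains a factor $N$. A large variance in the
first layer would recur $n$ times in the second, and each recurrence would
consume trace.

\begin{lem}\label{lem:peak}
Let $k\in I_b$. If $(\mathrm T_b)$ holds and $\sum_{t<k}\bar z^2(t)\le4$, then
\[
R(k)+\sigma_n(k)\le2^{14-b}NA^2(k).
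\]
\end{lem}
\begin{proof}
Continue the recursion of order $M$ with fictitious data. Put $z(t)=0$ for
$t\ge k$, and prolong block $b$ indefinitely in (\ref{eq:weights}). Primes
denote the resulting quantities. They satisfy $P'_M(t)=P_M(t)$ for $t\le k$.

Let $0\le l<n$, $0\le t\le k$ and $1\le i\le n$. Entry $i+l$ of $\psi'_M(t+l)$
is $z(t-i)$, which is entry $i$ of $\psi_n(t)$. The block index of $t+l$ is at
most $b$ and exceeds that of $t$ by at most one. As $2i\le N$,
(\ref{eq:alpha})--(\ref{eq:weights}) give
\begin{align*}
Q'_M(t+l)_{i+l,i+l}&\ge\tfrac14\alpha_b^{2l}Q_n(t)_{ii},\\
R'(t+l)&\ge\tfrac14\alpha_b^{2l}R(t).
\end{align*}
In formula (\ref{eq:var}) for $\sigma'_M(k+l)$, discard the terms of the two
outer sums with index below $l$, and keep only the coordinates
$l+1,\ldots,l+n$. What remains is at least $\frac14\alpha_b^{2l}$ times the
expression for $\sigma_n(k)$ with coefficients $c_{j+l}$. Thus
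\begin{align}\label{eq:shift}
\sigma'_M(k+l)\ge\tfrac14\alpha_b^{2l}\sigma_n(k).
\end{align}

For $t\ge bN$, define
\[
s(t)=\frac{2^b\sigma'_M(t)}{\bar A^2(t)},\qquad
\mathcal T(t)=2^b\,\mathrm{tr}\big(\Lambda_b^{-1}P'_M(t)\Lambda_b^{-1}\big).
\]
The assumption on $\bar z$ gives $\|\Lambda_b\psi'_M(t)\|\le2\bar A(t)$. By the
Cauchy--Schwarz inequality,
$\|\Lambda_b^{-1}P'_M(t)\psi'_M(t)\|\ge\sigma'_M(t)/(2\bar A(t))$. It follows
from (\ref{eq:riccati}) that
\[
\mathcal T(t+1)\le\mathcal T(t)+M-\frac{s^2(t)}{4(N+s(t))}.
\]
Sum this from $bN$ to $k+n-1$. Since $\mathcal T(bN)=\tau_b$,
$\mathcal T\ge0$ and $s^2/(N+s)\ge\max\{0,s-N\}$, we obtain
\[
\frac14\sum_{l=0}^{n-1}\big(s(k+l)-N\big)\le\tau_b+(N+n)M\le402N^2.
\]
Hence $s(k+l)\le3217N$ for some $l$. By (\ref{eq:shift}),
$2^b\sigma_n(k)/A^2(k)\le12868N$. Adding $2^bR(k)/A^2(k)=N$ proves the claim.
\end{proof}

Next, we show that the probe contracts the trace whenever the prediction errors
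have small energy. They may otherwise be arbitrary.

\begin{lem}\label{lem:trace}
If $(\mathrm E_0),\ldots,(\mathrm E_b)$ hold, then
\[
\sqrt{\tau_{b+1}}\le\tfrac12\sqrt{\tau_b}+10N.
\]
\end{lem}
\begin{proof}
The matrix $P_M$ depends only on the realized regressors. We therefore freeze
$z$ and $h_b$ as deterministic sequences and work in the auxiliary Gaussian
model (F1) of order $M$. It suffices to exhibit one good linear estimate of
$\Theta((b+1)N)$.

Put $\vartheta(k)=2^{b/2}\Lambda_b^{-1}\Theta(k)$. Let $\bar Y(k)$ and
$\bar v(k)$ be $Y(k)$ and $v(k)$ multiplied by $2^{b/2}/\bar A(k)$. Then
\[
\bar Y(k)=\sum_{i=1}^M\vartheta_i(k)\bar z(k-i)+\bar v(k).
\]
The coordinates of $\vartheta$ are independent. On $I_{b-j}$ their increments
have variance $2^j(\alpha_{b-j}/\alpha_b)^{2i}\le8^j$, and $\bar v(k)$ has
variance at most $32^{-j}N$ by (\ref{eq:env}).

Move the time origin to $bN$. Let $\hat\vartheta$ be the optimal estimate of
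$\vartheta(0)$ from the earlier observations. Its error
$x=\vartheta(0)-\hat\vartheta$ has covariance $\Sigma_b$. We regard $x$ and
$\hat\vartheta$ as sequences supported on $\{1,\ldots,M\}$, and $*$ denotes
convolution. For $-bN\le k<N$,
\begin{align*}
\tilde Y(k)&:=\bar Y(k)-(\hat\vartheta*\bar z)(k)=(x*\bar z)(k)+\eta(k),\\
\eta(k)&:=\sum_i\big(\vartheta_i(k)-\vartheta_i(0)\big)\bar z(k-i)+\bar v(k).
\end{align*}
On the same range, put $\varepsilon(k)=\bar z(k)-h_{b,k}$, with $h_{b,k}=0$ for
$k<0$. Extend $\tilde Y$, $\eta$ and $\varepsilon$ by zero. By $(\mathrm E_b)$
and (\ref{eq:past}),
\[
\|\varepsilon\|^2\le\tfrac1{64}+\tfrac4{256}=\tfrac1{32}.
\]
For $k$ in block $b-j$, the variance of $\vartheta_i(k)-\vartheta_i(0)$ is at
most $\frac87N8^j$. Thus (\ref{eq:past}) gives
$\E\eta^2(k)\le\frac{39}7\,32^{-j}N$, and $\E\|\eta\|^2\le6N^2$.

Let $g$ be the impulse response of $1/h_b$. It is causal and absolutely
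summable, because $h_b$ has no zeros in the closed unit disc. By causality, for
$1\le i\le M=N-1$,
\[
(g*\tilde Y)(i)=x_i+(g*x*\varepsilon)(i)+(g*\eta)(i).
\]
Since $|h_b|\ge1$ on the unit circle, $\|g*\eta\|\le\|\eta\|$. Moreover,
$\E|\sum_ix_i\zeta^i|^2=S_b(\zeta)\le\tau_b|h_b(\zeta)|^2$. Parseval's identity
therefore yields
\[
\E\|g*x*\varepsilon\|^2\le\tau_b\|\varepsilon\|^2\le\tau_b/32.
\]
Now estimate $\vartheta_i(N)$ by $\hat\vartheta_i+(g*\tilde Y)(i)$. This is
linear in the observations before time $N$. Because
$\E\|\vartheta(N)-\vartheta(0)\|^2\le N^2$, the root mean square of the norm of
its error is at most $\sqrt{\tau_b/32}+(\sqrt6+1)N$. Finally,
$2^{b+1}\Lambda_{b+1}^{-2}\le8\cdot2^b\Lambda_b^{-2}$, so (F1) gives
\[
\sqrt{\tau_{b+1}}\le\sqrt8\,\big(\sqrt{\tau_b/32}+(\sqrt6+1)N\big).
\]
The claim follows from $\sqrt8(\sqrt6+1)<10$.
\end{proof}

The three lemmas close the induction.

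\begin{thm}\label{thm:stable}
Consider the plant (\ref{eq:plant}) with Algorithm~\ref{alg:main}, and assume
(\ref{eq:assume}). There is a constant $C(n,D)$ such that, for all $k\ge0$,
\begin{align}
|y(k)|\le{}&C(n,D)\,2^{-k/(2n)}\big(\|\phi(0)\|+\bar w\big)\notag\\
&+2^{18}\sqrt n\,\bar w.\label{eq:peakbound}
\end{align}
In addition,
\begin{align}\label{eq:rms}
\limsup_{b\to\infty}\Big(\frac1N\sum_{k\in I_b}y^2(k)\Big)^{1/2}
\le2^{18}\bar w.
\end{align}
\end{thm}
\begin{proof}
Since $\tau_0=M$, $(\mathrm T_0)$ holds. Suppose that $(\mathrm T_b)$ holds and
that $(\mathrm E_{b'})$ holds for all $b'<b$. We show by induction on
$k\in I_b$ that $\sum_{t=bN}^ke^2(t)/A^2(t)\le1/64$. If this is known up to
time $k-1$, then $\sum_{t<k}\bar z^2(t)\le4$ by (\ref{eq:past}). Hence
Lemma~\ref{lem:peak} applies at the times $bN,\ldots,k$. With
Lemma~\ref{lem:energy},
\[
\sum_{t=bN}^k\frac{e^2(t)}{A^2(t)}
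\le2^{14-b}N\cdot\frac{3\cdot2^{b-22}}N=\frac3{256}<\frac1{64}.
\]
This proves $(\mathrm E_b)$, and Lemma~\ref{lem:trace} gives
$(\mathrm T_{b+1})$.

Consequently $\sum_{k\in I_b}y^2(k)/A^2(k)\le4$ for all $b$. After a number of
blocks that depends only on $n$ and $D$, we have $\alpha_b=32^{-1/N}$. Until
then, $A(k)/a_0$ is bounded in terms of $n$ and $D$. From then on,
$A(k)\le a_b$ on $I_b$ and $a_{b+1}=\max\{a_b/2,\,2^{17}\sqrt n\,\bar w\}$.
Both bounds follow.
\end{proof}

Condition $(\mathrm E_b)$ can be checked online. This removes the need for $D$
and also admits finitely many abrupt changes of any size.

\begin{cor}\label{cor:restart}
There is a controller, depending only on $n$ and $\bar w$, with the following
property. For any $\phi(0)$ and $\theta(0)$, if
$\|\theta(k+1)-\theta(k)\|\le2^{-15}/n$ for all but finitely many $k$, then $y$
is bounded and satisfies (\ref{eq:rms}). If $\bar w=0$, then
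$y(k)=O(2^{-k/(2n)})$.
\end{cor}
\begin{proof}
Start run $j$ of Algorithm~\ref{alg:main} at time $t_j$, where $t_0=0$, using
$D=2^j+t_j$ and the current regressor as the initial condition. Start the next
run at the end of the first block that violates $(\mathrm E_b)$. We have
$\|\theta(k)\|\le c+k$ for some constant $c$. If there were infinitely many
runs, a late one would satisfy (\ref{eq:assume}), and by the preceding proof it
would never end. Hence there is a last run. All its blocks satisfy
$(\mathrm E_b)$, and the last paragraph of that proof applies.
\end{proof}

\begin{rem}
By (\ref{eq:plant}), the input is bounded if $\theta$ is bounded, and it tends
to zero if $\bar w=0$. The transient bound is large:
$\log C(n,D)=O(n^2\log^2(2nD))$. The proof neither assumes nor establishes PE.
The error $e$ may cancel the probe at some frequencies, and
Lemma~\ref{lem:trace} allows this.
\end{rem}

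\begin{rem}\label{rem:gradient}
For comparison, let $w=0$ and $\|\theta(k)\|\le D$ for all $k$. Use
$u=-\phi^T\hat\theta$ with the normalized gradient law projected onto this
ball. The standard Lyapunov argument gives
$\sum_{k<T}y^2(k)/\|\phi(k)\|^2\le4D^2+4D\rho T$. The function
$W(k)=\sum_{i=1}^n2^{-i/n}y^2(k-i)$ satisfies
\[
W(k+1)\le2^{-1/n}\big(1+2y^2(k)/\|\phi(k)\|^2\big)W(k).
\]
This certifies stability for $\rho<(\log2)/(8nD)$, a margin that vanishes as
the uncertainty grows. The margin in Theorem~\ref{thm:stable} does not depend
on $D$.
\end{rem}

\section{Limitation for all controllers}
In this section, we show that the order of Theorem~\ref{thm:stable} cannot be
improved. The difficulty is that a controller shapes its own regressors, and it
may try to keep them near a subspace on which it knows the parameters.

\subsection{A lower bound on Hankel determinants}
For a real sequence $x_1,x_2,\ldots$, let $H_{j,\nu}$ be the $j\times\nu$
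matrix whose $(a,c)$ entry is $x_{a+c-1}$. Put
$G_{j,\nu}=\det(H_{j,\nu}H_{j,\nu}^T)$ and $G_{0,\nu}=1$. Suppose that
$G_{i,c}>0$ for the indices $c\ge i$ that occur below.

For $c>i\ge0$, let $\beta\in\mathbb{R}^i$ be the least squares coefficients for
fitting the last row of $H_{i+1,c-1}$ by its first $i$ rows, and define
\[
f_{i,c}=x_{i+c}-\beta^T[x_c,\ldots,x_{c+i-1}]^T.
\]
In particular, $f_{0,c}=x_c$. Each $f_{i,c}$ is $x_{i+c}$ minus a function of
earlier terms.

\begin{lem}\label{lem:hankel}
Let $0\le j\le\nu\le n$. There are weights $\gamma_{i,c}\ge0$, for $0\le i<j$
and $i<c\le\nu$, which depend only on $(j,\nu,n)$ and sum to $j$, such that
\[
\log G_{j,\nu}\ge j\log\frac{(\nu-j+1)^2}{2\eu n}
+\sum_{i,c}\gamma_{i,c}\log f_{i,c}^2.
\]
\end{lem}
\begin{proof}
We use induction on $j$. The case $j=0$ is trivial. Assume the claim for $j$
and all $\nu$, and let $s=\nu-j\ge1$.

The ratio $G_{j+1,c}/G_{j,c}$ is the residual sum of squares of the fit with
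$c$ columns, and it vanishes at $c=j$. By the RLS update (\cite{KSH}), adding
column $c$ increases it by $f_{j,c}^2/(1+q^T(H_{j,c-1}H_{j,c-1}^T)^{-1}q)$,
where $q$ is the last column of $H_{j,c}$. The denominator equals
$G_{j,c}/G_{j,c-1}$. Hence
\[
\frac{G_{j+1,\nu}}{G_{j,\nu}}
=\sum_{c=j+1}^\nu f_{j,c}^2\,\frac{G_{j,c-1}}{G_{j,c}}.
\]
Keep the last $L=\lceil s^2/(2n)\rceil\le s$ terms and apply the
arithmetic--geometric mean inequality. The determinants telescope, so
\begin{align}
\log G_{j+1,\nu}\ge{}&\big(1-\tfrac1L\big)\log G_{j,\nu}
+\tfrac1L\log G_{j,\nu-L}\notag\\
&+\log L+\tfrac1L\sum_{c=\nu-L+1}^\nu\log f_{j,c}^2.\label{eq:amgm}
\end{align}
Let $s'$ equal $s+1$ with probability $1-1/L$ and $s+1-L$ with probability
$1/L$. It has mean $s$ and variance $L-1\le s^2/(2n)$, and $s'\ge s/2$. Since
$\log(1+t)\ge t-t^2$ for $t\ge-1/2$, we get
$\E\log s'\ge\log s-1/(2n)$.

Insert the induction hypothesis into (\ref{eq:amgm}). The resulting weights sum
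to $j+1$. The remaining terms add up to
\begin{align*}
j\,\E\log\frac{s'^2}{2\eu n}+\log L
&\ge j\log\frac{s^2}{2\eu n}-\frac jn+\log\frac{s^2}{2n}\\
&\ge(j+1)\log\frac{s^2}{2\eu n},
\end{align*}
which is the claim for $j+1$.
\end{proof}

\subsection{Almost sure divergence and the critical rate}

\begin{thm}\label{thm:converse}
For every $n\ge1$ there is a random parameter path, whose law depends only on
$n$, with the following properties. Every realization satisfies
\[
\|\theta(k+1)-\theta(k)\|_\infty\le2^{13}n^{-3/2},\qquad
\|\theta(k)\|\le2^{12}.
\]
For $w=0$, every $\phi(0)\ne0$ and every deterministic or randomized
controller,
\[
\limsup_{k\to\infty}\frac1k\log|y(k)|\ge\frac1n\quad\text{almost surely}.
\]
\end{thm}
\begin{proof}
By conditioning on the seed, we may assume that the controller is
deterministic. Put $\rho=2^{13}n^{-3/2}$ and $m=\lceil n/4\rceil$.

\emph{Step 1: the path.} Take independent uniform points
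$\xi'_0,\ldots,\xi'_{n-1},\xi_0,\xi_1,\ldots$ of $[-\frac12,\frac12]^n$. Set
$\theta(k)=\rho\xi'_k$ for $k<n$. Divide the later times into the blocks
$J_b=\{n+bm+j:0\le j<m\}$ and set
\[
\theta(n+bm+j)=\omega_j\xi_b,\quad\omega_j=\rho\min\{j+1,m-j\}.
\]
The two bounds on the path hold because $\omega_0=\omega_{m-1}=\rho$,
$|\omega_{j+1}-\omega_j|\le\rho$ and $\omega_j\le\rho n$. Also,
$\prod_j\omega_j\ge\rho^mm!/2^m\ge(\rho m/(2\eu))^m$.

\emph{Step 2: conditional densities.} We claim that each $y(k)$ has a
log-concave density $\pi_k$ given the earlier outputs. For $k<n$ this follows
inductively from (F3), because $\phi(k)\ne0$ almost surely.

Let $k=n+bm+j$, and assume the claim at the earlier times. Then
$(y(0),\ldots,y(k-1))$ has an absolutely continuous law. A square Hankel
determinant of consecutive outputs is a nonzero polynomial, so it is almost
surely nonzero. In particular, $\phi(k)$ has a positive distance $\delta_k$
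from the span of the earlier regressors of $J_b$.

Given the past, $\xi_b$ is uniform on the section $K_j$ of the cube defined by
the $j$ linear equations already observed in $J_b$. This is true for $j=0$ by
independence. It passes from $j$ to $j+1$ by Fubini's theorem, because
$\phi(k)$ and $u(k)$ are determined by the past. The same computation gives
\[
\pi_k(y(k))=\frac{\mathrm{vol}_{n-j-1}(K_{j+1})}
{\omega_j\,\delta_k\,\mathrm{vol}_{n-j}(K_j)},
\]
and $\pi_k$ is log-concave by (F3). This proves the claim.

The product $\Gamma_b=\prod_{k\in J_b}\delta_k^2$ is the Gram determinant of
the regressors of $J_b$. Define
\[
\ell_k=-\log\sup\pi_k,\qquad X'_k=-\ell_k-\log\pi_k(y(k))\ge0.
\]
Multiply the densities over $J_b$. The volumes telescope, and
$\mathrm{vol}_{n-m}(K_m)\le2^{m/2}$ by (F3). Thus
\begin{align}\label{eq:entropy}
\sum_{k\in J_b}(\ell_k+X'_k)\ge\tfrac12\log\Gamma_b
+m\log\frac{\rho m}{2\sqrt2\,\eu}.
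\end{align}

\emph{Step 3: the determinant.} Take the regressors of $J_b$ as rows and
reverse the order of the columns. This gives an $m\times n$ Hankel matrix that
starts at $y(bm)$. Let $\nu=n-m+1$, so that $\nu-m+1\ge n/2$. For $0\le l<m$,
its columns $l+1,\ldots,l+\nu$ form $H_{m,\nu}$ for the sequence
$x_t=y(a+t-1)$ with $a=bm+l$. Denote the prediction errors of this sequence by
$f^a_{i,c}$. Deleting columns does not increase the Gram determinant. We apply
Lemma~\ref{lem:hankel} and average over $l$ to obtain
\begin{align}
\tfrac12\log\Gamma_b\ge{}&\frac m2\log\frac n{8\eu}\notag\\
&+\sum_{a=bm}^{bm+m-1}\sum_{i,c}\frac{\gamma_{i,c}}m\log|f^a_{i,c}|.
\label{eq:gram}
\end{align}
We say that $f^a_{i,c}$ belongs to the time $k=a+i+c-1$, which lies in
$[a,a+n-1]$. It equals $y(k)$ minus a function of the earlier outputs. For
given $k$, each pair $(i,c)$ corresponds to at most one $a\ge0$. Hence the
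weights $\gamma_{i,c}/m$ of all errors that belong to $k$ sum to at most one.

\emph{Step 4: small errors are rare.} Let $f$ be $y(k)$ minus any function of
the earlier outputs. Since $\pi_k\le\eu^{-\ell_k}$, we have, given the past,
\begin{align}\label{eq:smallball}
\Pr\{\ell_k-\log2-\log|f|>s\}\le\eu^{-s},\quad s\ge0.
\end{align}
Let $X_k$ be the weighted sum of $\max\{0,\ell_k-\log2-\log|f|\}$ over the
errors $f$ that belong to $k$. By (\ref{eq:smallball}), (F4) and Jensen's
inequality, $X_k$ and $X'_k$ each have conditional mean at most $1$ and
conditional second moment at most $2$. The strong law for martingale
differences with bounded variances gives
\begin{align}\label{eq:slln}
\sum_{k<T}(X_k+X'_k)\le2T+o(T)\quad\text{almost surely}.
\end{align}

\emph{Step 5: summation.} Let $T=n+Bm$ with $B$ large. Let $W_T(k)\in[0,1]$ be
the total weight of the errors that belong to $k$ and have $0\le a<Bm$. Then
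$W_T(k)=1$ for $n\le k<T-n$, $W_T(k)=0$ for $k\ge T$, and $\sum_kW_T(k)=Bm$.
Summing (\ref{eq:entropy}) and (\ref{eq:gram}) over $b<B$ yields
\[
\sum_{k=n}^{T-1}\ell_k\ge\sum_{k<T}W_T(k)\ell_k+\kappa Bm
-\sum_{k<T}(X_k+X'_k),
\]
where
\[
\kappa=\log\frac{\rho m\sqrt n}{16\,\eu^{3/2}}\ge\log128-\frac32>3.35.
\]
The terms $\ell_k$ with $n\le k<T-n$ cancel, and those with $k<n$ stay bounded
as $T$ grows. By (\ref{eq:slln}), almost surely
\[
\sum_{k=T-n}^{T-1}\big(1-W_T(k)\big)\ell_k\ge1.3\,T
\]
for all large $B$. Hence $\ell_k\ge1.3\,k/n$ for infinitely many $k$. Finally,
(\ref{eq:smallball}) with $f=y(k)$ and the Borel--Cantelli lemma give
$\log|y(k)|\ge\ell_k-\log2-2\log k$ for all large $k$. The theorem follows.
\end{proof}

\begin{rem}
The drift in Theorem~\ref{thm:converse} does not react to the controller. Any
known causal term can be absorbed into $u(k)$. The conclusion therefore holds
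when this drift is added to the autoregressive coefficients of any nominal ARX
plant of order $n$, whatever its input polynomial.
\end{rem}

\begin{thm}\label{thm:main}
For all $n\ge1$ and $2\le p\le\infty$, the critical drift rate of the plant
(\ref{eq:plant}) satisfies (\ref{eq:main}).
\end{thm}
\begin{proof}
For $p\ge2$ we have $\|d\|\le n^{1/2-1/p}\|d\|_p$, so
Corollary~\ref{cor:restart} gives the left inequality. Since
$\|d\|_p\le n^{1/p}\|d\|_\infty$, Theorem~\ref{thm:converse} gives the right
one.
\end{proof}

\section{CONCLUSIONS}
For ARX plants of order $n$ with a known input gain, we showed that the largest
drift that feedback can tolerate is of order $1/n$ in the Euclidean norm and of
order $n^{-3/2}$ per coefficient. An RLS controller with two covariance layers
and a shaped probe attains these orders without any bound on the parameters. At
an absolute multiple of these rates, a single bounded random drift defeats
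every causal controller. No choice of forgetting, data storage or excitation
can therefore improve the dependence on the order.

Several questions remain. The constants in (\ref{eq:main}) are far apart. For
$1\le p<2$, our results give only
$2^{-15}/n\le\rho_p^*(n)\le2^{13}n^{1/p-3/2}$. The controller does not cover
unknown input coefficients. We also do not know whether the order $1/n$ can be
reached, uniformly in the size of the parameters, without probing.

\end{document}
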